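\documentclass[review,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}
\title{The cost of an unknown random-effects distribution in the high-dimensional semiparametric logistic mixed model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how accurately the fixed effects of a semiparametric logistic mixed model can be estimated when the random-effects distribution is unspecified. Each of $n$ subjects has $m$ binary responses, a random intercept and $d$ random slopes, and the fixed-effect covariates are bounded, continuous and exogenous. For $1\le d\le m-2$ we show that the minimax rate is $n^{-1/2}\exp\{\Theta((\log n)^{d/(m-1)})\}$. Thus root-$n$ estimation is impossible, but the loss is smaller than any power of $n$. For $d\ge m-1$ the fixed effects need not be identified. The upper bound holds for every random-slope design, needs no moments of the random effects, and allows an unknown time trend of any H\"older smoothness. With $s$ active covariates among exponentially many, the error is at most the same factor times $\sqrt{s\log p/n}$. The lower bound holds arbitrarily close to the normal model, and with the same exponent for almost every design.
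\end{abstract}
\end{frontmatter}

\section{Introduction}
Repeated binary outcomes are common in medical and social studies. They are usually analyzed by a logistic mixed model, in which a random intercept and random slopes describe the differences between subjects. Adding a smooth time trend gives a generalized semiparametric mixed model (GSMM). \citet{TA} extended the penalized estimating equations of \citet{WZQ} to the GSMM and stated root-$n$ oracle properties for a diverging number of covariates. Their equations average over the posterior law of the random effects, so the random-effects distribution must be specified. That distribution is rarely known, and the effect of misspecifying it has long been debated \citep{HK,MN}. We ask how much is lost by not specifying it at all.

With a random intercept alone, conditional likelihood retains the root-$n$ rate \citep{An}. \citet{Ch} showed that, for two visits and unrestricted subject effects, this is special to the logistic link. \citet{GM} gave an efficient distribution-free estimator, and \citet{Wei} extended their framework to random slopes. Exact elimination of the random effects within a subject requires two response patterns with the same sufficient statistic; see \citet{Bo} and \citet{DHW}. No such patterns exist for a generic real-valued slope design, or for a random slope in time at three distinct visits. \citet{DW} constructed approximate moment conditions whose bias decreases with the number of visits. For random effects independent of the covariates, \citet{BL} gave conditions for identifiability and consistency under nonparametric mixing. \citet{Fox} identified the random coefficients logit model, and \citet{Es} showed that its mixing distribution function is not regularly estimable. \citet{LZB} obtained nearly parametric rates for the regression function of a logistic mixture. Such rates do not transfer directly to a fixed effect, because a change in the mixing distribution can imitate a change in its size. We know of no earlier determination of the optimal rate for the fixed effects with general random slopes.

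In this paper we show that, with $m$ visits and $1\le d\le m-2$ random slopes, the cost of an unknown random-effects distribution is the factor
\[
\exp\big\{\Theta\big((\log n)^{d/(m-1)}\big)\big\}.
\]
Only the length of the coefficient vector bears this cost. Its direction and support can be estimated without it. In particular, the root-$n$ oracle property cannot be extended to the GSMM with general random slopes of unknown distribution.

The upper bound starts from the bridge distribution of \citet{WL}. It shows that overstating the length of the coefficient vector pushes the latent effects off the subspace spanned by the random-effects design. We detect this with an exponential polynomial that is extremely small on the subspace but not on a coordinate axis. The principle is that of auxiliary polynomials in transcendence theory, and \citet{CP} studied its Diophantine aspects for plane exponential curves. A high power of the polynomial provides higher-order orthogonality in the spirit of \citet{MSZ}. The lower bound uses moment matching, as in \citet{LNS} and \citet{CL}, on a set of frequencies governed by Diophantine approximation.

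Section 2 gives the model and the basic statistics. Section 3 constructs the estimator and states its asymptotic properties. Section 4 discusses particular designs and Section 5 concludes. All lemmas and proofs are in the Supplementary Materials that follow.

\section{Generalized Semiparametric Model}
\subsection{Model specification}
For subject $i=1,\dots,n$ and visit $j=1,\dots,m$ we observe a response $y_{ij}\in\{0,1\}$, a time $t_{ij}\in[0,1]$, and covariates $X_{ij}\in\R^p$ ($p\ge2$) and $Z_{ij}\in\R^d$. Given the times, the covariates and the random effects $u_i=(u_{i0},b_i)\in\R^{1+d}$, the responses are independent with success probabilities
\begin{equation}\label{model}
\Lambda(X_{ij}^\top\beta+w_{ij}),\qquad w_{ij}=f(t_{ij})+u_{i0}+Z_{ij}^\top b_i,\qquad \Lambda(z)=\frac1{1+e^{-z}}.
\end{equation}
The random effects are not centered, so they include the mean effect of $Z$. Let $X_i$ be the $m\times p$ matrix with rows $X_{ij}^\top$. Put
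\[
V_i=\{(u_0+Z_{ij}^\top b)_{j\le m}:u_0\in\R,\ b\in\R^d\},
\]
and let $\Pi_i$ be the orthogonal projector onto $V_i^\perp$. With $f(t_i)=(f(t_{ij}))_{j\le m}$, we have $w_i\in f(t_i)+V_i$.

Fix $B\ge2$, $r\in(0,1]$ and $\gamma\in(0,1)$, and write $|\cdot|$ for the Euclidean norm. Let $\mathcal P_n$ be the class of models \eqref{model} that satisfy the following conditions.
\begin{itemize}
\item[(A.1)] Subjects are i.i.d., and $X_i$ is independent of $(t_i,Z_i,u_i)$.
\item[(A.2)] The entries of $X_i$ lie in $[-B,B]$. For all orthonormal $\theta,\theta'\in\R^p$: $\E(X_{ij}^\top\theta)^2\le B$; $X_i\theta$ has density at least $1/B$ on $\mathcal Q=[-1/B,1/B]^m$; and $(X_{i1}^\top\theta,X_{i1}^\top\theta')$ has density at least $1/B$ on $[-1/B,1/B]^2$.
\item[(A.3)] $\beta$ has at most $s$ nonzero entries, $1/B\le|\beta|\le B$, and $s\log p\le n^{1-\gamma}$.
\item[(A.4)] $|f|\le B$ and $|f(t)-f(t')|\le B|t-t'|^r$.
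\item[(A.5)] $\Pp(\max_j|u_{i0}+Z_{ij}^\top b_i|\le B\mid t_i,Z_i)\ge1/B$ almost surely.
\end{itemize}
All the distributions involved are unknown, and the joint law of $(t_i,Z_i,u_i)$ is restricted only by (A.5). Thus $Z_{ij}$ may contain $t_{ij}$, and the random effects may be heavy-tailed and depend on the visit times. The trend $f$ is a nuisance parameter and need not be identified.

Independent uniform entries on $[-1,1]$ satisfy (A.2) when $B\ge B_0(m)$. Indeed, their projections are log-concave, and an isotropic log-concave density on $\R^k$ is bounded below on $\{|v|\le1/9\}$ by a positive constant depending only on $k$ \citep[Theorem 5.14]{LV}.

We write $M=m-1$, $\sigma_0=|\beta|$, $\theta_0=\beta/\sigma_0$ and
\[
\varepsilon_n^2=\{s\log(np)+(\log n)^3\}/n .
\]
Coordinate vectors are denoted by $e_j$. Unless stated otherwise, positive constants $c,C$ depend only on $(m,d,B,r,\gamma)$ and may change from line to line, and $n$ exceeds a constant of the same kind. In particular $\varepsilon_n\le n^{-\gamma/3}$.

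\subsection{Estimation procedure}
Split the subjects into four blocks $I_1,\dots,I_4$ of size $n'=\lfloor n/4\rfloor$.

The first block estimates the direction. Let $\mathcal H$ be the class of functions $v\mapsto\int\Lambda(\sigma v+w)\,dG(w)$, where $\sigma\in[1/B,B]$ and $G$ is a law on $\R$. Let $\mathcal H_n\subset\mathcal H$ be a smallest $1/n$-net for the uniform norm on $[-B\sqrt s,B\sqrt s]$. Let $\Theta_n$ be a smallest $1/n$-net within the set of $s$-sparse unit vectors. Define
\begin{equation}\label{ls}
(\widehat\theta,\widehat H)\in\arg\min_{\Theta_n\times\mathcal H_n}\sum_{i\in I_1}\{y_{i1}-H(X_{i1}^\top\theta)\}^2 .
\end{equation}
This is a single-index least squares estimator; compare \citet{BDJ}.

The second block builds a kernel. Let $\phi(v)$ list an orthonormal basis in $L^2(\mathcal Q)$ of the polynomials of degree at most $\lceil2\log n\rceil$ in each variable. With $\widehat v_i=X_i\widehat\theta$, put
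\[
\widehat\Gamma=\frac1{n'}\sum_{i\in I_2}\phi(\widehat v_i)\phi(\widehat v_i)^\top1\{\widehat v_i\in\mathcal Q\},\qquad
\Psi(v,v')=\phi(v)^\top\widehat\Gamma^{-1}\phi(v')1\{v'\in\mathcal Q\},
\]
and set $\Psi=0$ if $\widehat\Gamma$ is singular.

The kernel lets us estimate certain functions of the unobserved $w_i$. Say that $R(w)$ has \emph{degree} $D$ if it is a polynomial of degree at most $D$ in each $x_j=\Lambda(w_j)$, and let $\|R\|$ be the sum of its absolute coefficients. For $\sigma\in[1/B,B]$ and a constant $\zeta\in(0,1/B]$, put
\[
\Phi_{\sigma,w}(v)=\prod_{j=1}^m\Lambda(\sigma v_j+w_j),\qquad
\varpi_{\sigma,D}(w)=\prod_{j=1}^m\Big\{\Lambda(w_j)\prod_{l=1}^D\frac{1+e^{w_j}}{e^{-\sigma\zeta l/D}+e^{w_j}}\Big\}.
\]
Lemma \ref{pf} gives an explicit signed measure $\nu=\nu_{\sigma,D,R}$ on $\mathcal Q$ such that
\begin{equation}\label{rep}
\int\Phi_{\sigma,w}\,d\nu=\varpi_{\sigma,D}(w)R(w)\qquad\text{for all }w\in\R^m .
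\end{equation}
Our basic statistic is
\[
U_i(\sigma,D,R)=\Big(\prod_{j=1}^my_{ij}\Big)\int\Psi(v,\widehat v_i)\,d\nu(v).
\]
Its conditional mean given $(t_i,Z_i,u_i)$ is close to $\int\Phi_{\sigma_0,w_i}d\nu$. At $\sigma=\sigma_0$ this equals $(\varpi_{\sigma,D}R)(w_i)$. For $\sigma>\sigma_0$ and $\kappa=\sigma_0/\sigma$, Lemma \ref{bridge} gives instead
\begin{equation}\label{noise}
\int\Phi_{\sigma_0,w}\,d\nu=\E_\xi\,(\varpi_{\sigma,D}R)(w/\kappa+\xi),
\end{equation}
where $\xi$ has independent bridge-distributed coordinates.

\section{Regularized Estimation of the Scale}
Assume $1\le d\le m-2$. In view of \eqref{noise}, we seek a function $R\ge0$ that nearly vanishes on $f(t_i)+V_i$ but detects the noise $\xi$. Lemma \ref{aux} constructs from $Z_i$ an exponential polynomial $P_i$ with integer exponents of size $O(N)$. It is of order $e^{-cN^{M/d}}$ on bounded parts of $V_i$, and at least $e^{-CN}$ in absolute value at a point of a coordinate axis. The bias therefore decays like $e^{-cN^{M/d}}$, while the noise is amplified only by $e^{CN}$. This leads to the choice $N\asymp(\log n)^{d/M}$.

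\subsection{Algorithm}
Let $\mathcal G=\{1/B+l/n:l=0,1,\dots\}\cap[1/B,B]$, and put
\[
h(w)=\prod_{j=1}^mx_j(1-x_j),\qquad \ell_j(w)=\sum_{l=1}^{J}\frac{x_j^l-(1-x_j)^l}{l}.
\]
Note that $h(w)\le e^{-|w|_1}$, and that $\ell_j$ is a partial sum of a series for $w_j$.

\emph{Centering.} Partition $[0,1]^m\times[-1,1]^{m\times m}$, which contains every $(t_i,\Pi_i)$, by a grid of mesh $n^{-\alpha_1}$. Retain the cells whose relative frequency in $I_3$ is at least $n^{-\alpha/2}$. For each retained cell $\mathcal C$ and each $\sigma\in\mathcal G$, define $\widehat c\in\R^m$ by
\[
\widehat c_j=\frac{\sum U_i(\sigma,2K+J,h^K\ell_j)}{\sum U_i(\sigma,2K+J,h^K)} .
\]
Both sums run over the subjects of $I_3$ in $\mathcal C$, and $\widehat c=0$ if the denominator vanishes. For a subject $i\in I_4$ in $\mathcal C$, let $a_i=\Pi_i\widehat c$ if this vector has norm at most $B\sqrt m+1$, and let $a_i=0$ otherwise. Put $W_i=a_i+V_i$.

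\emph{Testing.} Fix a $\varrho$-net of the ball $\mathcal B=\{|w|\le2B^3\sqrt m\}$ consisting of at most $(C/\varrho)^m$ points of $\mathcal B$. Let $\mathcal N_i$ be the list of their orthogonal projections onto $W_i$. Put
\begin{equation}\label{Ri}
R_i(w)=h(w)^{6qmN}\sum_{a\in\mathcal N_i}P_i(w-a)^{2q},\qquad
S(\sigma)=\frac1{n'}\sum_iU_i(\sigma,12qmN,R_i),
\end{equation}
where the last sum runs over the subjects of $I_4$ in retained cells. Both $W_i$ and $R_i$ depend on $\sigma$.

\emph{Inversion.} The estimator is
\[
\widehat\beta=\widehat\sigma\widehat\theta,\qquad \widehat\sigma=\max\{\sigma\in\mathcal G:S(\sigma)\le\lambda_n\},
\]
with $\widehat\sigma=1$ if the set is empty.

\subsection{Choice of regularization parameters}
The parameters are fixed in the following order:
\begin{gather*}
\alpha=\frac{\gamma}{4m},\quad \alpha_1=\frac{\alpha}{8m^2},\quad c_1=\frac{\{\Lambda(2B)\Lambda(-2B)\}^{2m}}B,\quad J_0=\Big\lceil\frac{e^{3m+1}}{c_1}\Big\rceil,\quad \zeta=\frac1{BJ_0},\\
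K=\lfloor c_2\log n\rfloor,\quad J=J_0K,\quad \alpha_2=\tfrac12\min(c_2,r\alpha_1),\quad q=\lceil1/\alpha_2\rceil,\quad L=\lceil\log n\rceil,\\
N=\min\{l\in\mathbb N:l^M>(ML+1)^d\},\qquad \varrho=e^{-C_1N},\qquad \lambda_n=\varepsilon_ne^{C_2N}.
\end{gather*}
The small constant $c_2$ and the large constants $C_1,C_2$ are specified in the proofs. Since $N\asymp(\log n)^{d/M}$, we have $\log n\le e^N=n^{o(1)}$.

\subsection{Asymptotic properties}
\begin{theorem}[Direction and selection]\label{t1}
There is a constant $C_0$ such that, for every model in $\mathcal P_n$, $|\widehat\theta-\theta_0|\le C_0\varepsilon_n$ with probability at least $1-1/n$. On this event $\{k:|\widehat\theta_k|>C_0\varepsilon_n\}$ is the support of $\beta$, provided every nonzero $|\beta_k|$ exceeds $2BC_0\varepsilon_n$.
\end{theorem}

\begin{theorem}[Upper bound]\label{t2}
If $1\le d\le m-2$, then
\[
\sup_{\mathcal P_n}\E|\widehat\beta-\beta|\le\sqrt{\frac{s\log p}n}\,\exp\{C(\log n)^{d/(m-1)}\}.
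\]
\end{theorem}

For the lower bound, let $B\ge B_0(m)$. Consider the submodel in which $f=0$, $\beta=\sigma e_1$, the entries of $X_i$ are independent and uniform on $[-1,1]$, and all subjects share one design $Z=(Z_1,\dots,Z_m)$. The random effects are independent of all covariates and times. Define
\[
\eta_Z(N)=\min\Big\{\Big|\sum_jk_jZ_j\Big|:k\in\mathbb Z^m,\ \sum_jk_j=0,\ 0<|k|_\infty\le N\Big\}.
\]
Call $Z$ \emph{badly approximable} if $\inf_NN^{M/d-1}\eta_Z(N)>0$.

Fix any random-effects law $G_*$ that satisfies (A.5) with probability $2/B$ in place of $1/B$. It may be normal. Call a sequence $\delta_n$ \emph{undetectable} if there are laws $G_n,G_n'$, within total variation distance $n^{-1/4}$ of $G_*$, such that the total variation distance between the laws of the data under $(\sigma,G)=(1+\delta_n,G_n)$ and $(1,G_n')$ tends to zero. Every estimator then errs by at least $\delta_n/2$, with probability at least $1/2-o(1)$, under one of these two models.

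\begin{theorem}[Lower bound]\label{t3}
Let $1\le d\le m-2$. Here $c>0$ may depend on $Z$.
\begin{itemize}
\item[(i)] Badly approximable designs exist, and for each of them $n^{-1/2}\exp\{c(\log n)^{d/M}\}$ is undetectable.
\item[(ii)] For almost every $Z$, $n^{-1/2}\exp\{c(\log n)^{d/M}(\log\log n)^{-2/M}\}$ is undetectable.
\item[(iii)] If $\eta_Z(N)>0$ for all $N$, some $\delta_n$ with $\sqrt n\,\delta_n\to\infty$ is undetectable. This remains true for a random design that has this property almost surely, if $G_*$ is the point mass at zero and $G_n,G_n'$ may depend on $Z_i$.
\end{itemize}
\end{theorem}

\begin{theorem}[Minimax rate]\label{t4}
Let $B\ge B_0(m)$ and $\mathcal R_n=\inf_{\widetilde\beta}\sup_{\mathcal P_n}\E|\widetilde\beta-\beta|$.
\begin{itemize}
\item[(i)] If $1\le d\le m-2$ and $s\log p\le\exp\{(\log n)^{d/(m-1)}\}$, then
\[
\frac{\exp\{c(\log n)^{d/(m-1)}\}}{\sqrt n}\le\mathcal R_n\le\frac{\exp\{C(\log n)^{d/(m-1)}\}}{\sqrt n}.
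\]
\item[(ii)] If $d\ge m-1$, then $\mathcal R_n\ge1/2$.
\end{itemize}
\end{theorem}

\section{Illustrations}
Take a random intercept and a random slope in time, so that $d=1$ and $Z_{ij}=t_{ij}$. Two distinct fixed visits do not identify $\beta$. With three visits, Theorem \ref{t2} gives the rate $n^{-1/2}e^{C\sqrt{\log n}}$ for fixed $p$, whatever the visit schedule. The schedule $(0,1/\sqrt2,1)$ is badly approximable, so at this schedule only the constant $C$ can be improved. The independence in (A.1) matters here: if $u_i$ may depend arbitrarily on $X_i$, three equally spaced visits generally do not identify $\beta$ \citep[Section 2.3.2]{DHW}.

With five visits, the number used in the simulations of \citet{TA}, the exponent of $\log n$ is $1/4$, $1/2$ or $3/4$ for one, two or three random slopes. With four slopes identification can fail.

The lower bound is not caused by heavy tails. The laws in Theorem \ref{t3}(i) move mass at most $n^{-1/4}$ to points of norm $O(\log n)$. If $G_*$ is normal, all their moments converge to those of $G_*$.

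\section{Conclusions}
We found the minimax rate, up to the constant in the exponent, for the fixed effects of a semiparametric logistic mixed model with random slopes of unknown distribution. Exactly $d+2$ visits are needed for uniform consistency, and they already give a nearly parametric rate. No fixed number of visits gives the parametric rate uniformly over designs.

The estimator is meant to establish the rate. It uses an exhaustive search in \eqref{ls} and the constants of the class, and we have not studied it numerically. The upper bound requires continuous covariates that are independent of the times and of the slope design. The lower bound does not cover designs with an integer relation, nor a continuously distributed $Z_i$ that is known to be independent of $u_i$. Faster rates may be possible in those submodels.

\section*{Supplementary Materials}
\subsection*{S.1 Instrumental lemmas}
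We use two standard facts about polynomials. First, a polynomial of degree $D\ge1$ has coefficients at most $C^D$ times its largest absolute value at $D+1$ equally spaced points spanning a fixed interval. This follows from Lagrange's formula and $l!(D-l)!\ge(D/2e)^D$. Second, a function that is holomorphic and bounded on a fixed complex neighborhood of a box is approximated on the box, within $Ce^{-cD}$, by its Chebyshev expansion of degree $D$ in each variable. We also use $|\Lambda(z)|\le1$ for $|\operatorname{Im}z|\le\pi/2$. The total variation norm of a signed measure is written $\|\nu\|$.

\begin{lemma}\label{pf}
For $R$ of degree $D\ge1$ there is a finitely supported signed measure $\nu$ on $[0,\zeta]^m$ that satisfies \eqref{rep} and $\|\nu\|\le C^D\|R\|$. Moreover $h\le\varpi_{\sigma,D}\le e^{mD/J_0}$.
\end{lemma}
\begin{proof}
By linearity and taking products, it suffices to treat one variable and $R=x^k$ with $0\le k\le D$. Put $z=e^w$ and $g_l=e^{-\sigma\zeta l/D}$ for $0\le l\le D$. Partial fractions give
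\[
\varpi R=z\,\frac{z^k(1+z)^{D-k}}{\prod_{l=0}^D(z+g_l)}=\sum_{l=0}^D\nu_l\frac z{z+g_l},\qquad
\nu_l=\frac{(-g_l)^k(1-g_l)^{D-k}}{\prod_{l'\ne l}(g_{l'}-g_l)} .
\]
Since $z/(z+g_l)=\Lambda(\sigma\zeta l/D+w)$, we place mass $\nu_l$ at $\zeta l/D$. The numerator of $\nu_l$ is at most one in absolute value, and $|g_l-g_{l'}|\ge c|l-l'|/D$. Hence $|\nu_l|\le C^D$. Finally, each ratio $(1+z)/(g_l+z)$ lies in $[1,e^{B\zeta}]$, and $B\zeta=1/J_0$.
\end{proof}

\begin{lemma}\label{aux}
Let $L,N$ be positive integers with $N^M>(ML+1)^d$. For every design $Z$, with associated subspace $V$, there is a function
\[
P(w)=\sum_{k\in\{0,\dots,N-1\}^M}c_k\exp\Big\{\sum_{j=1}^Mk_j(w_j-w_m)\Big\},\qquad c_k\in\R,\quad\sum_k|c_k|=1,
\]
such that
\begin{itemize}
\item[(a)] $|P(w)|\le e^{-L+3mN|w|_1}$ for all $w\in V$;
\item[(b)] $|P(\tau e_j)|\ge e^{-CN}$ for some $j\le M$ and $\tau\in[0,1]$, where $C$ depends only on $m$.
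\end{itemize}
\end{lemma}
\begin{proof}
Let $\mathcal K=\{0,\dots,N-1\}^M$ and $\omega_k=\sum_{j\le M}k_j(Z_j-Z_m)\in\R^d$. Let $E_L$ be the space of functions $k\mapsto\pi(\omega_k)$ on $\mathcal K$, where $\pi$ is a polynomial of total degree at most $L$. Then $\dim E_L\le(L+1)^d$. Put $\eta=(2N)^{-M}$.

We claim that some indicator $k\mapsto1\{k_j=l\}$ has uniform distance greater than $\eta$ from $E_L$. Otherwise, for each $k'\in\mathcal K$, multiply the approximants of $1\{k_j=k_j'\}$ over $j\le M$. The product lies in $E_{ML}$ and differs from $1\{k=k'\}$ by at most $(1+\eta)^M-1<N^{-M}$. These products form the rows of a strictly diagonally dominant $N^M\times N^M$ matrix. Thus $N^M\le\dim E_{ML}\le(ML+1)^d$, a contradiction.

Fix $j,l$ as in the claim. By the duality of $\ell^1$ and $\ell^\infty$, there is a vector $(c_k)$ orthogonal to $E_L$ with $\sum|c_k|=1$ and $\sum_{k_j=l}c_k>\eta$.

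For $w\in V$ with slope vector $b$, the $k$th exponent in $P(w)$ is $z_k=\omega_k^\top b$, and $|z_k|\le mN|w|_1$. Orthogonality gives $\sum_kc_kz_k^a=0$ for $0\le a\le L$. Therefore
\[
|P(w)|\le\max_k\sum_{a>L}\frac{|z_k|^a}{a!}\le e^{-L}\max_k\exp(e|z_k|),
\]
which proves (a). Next, $P(\tau e_j)$ is a polynomial of degree less than $N$ in $e^\tau\in[1,e]$, and its $l$th coefficient exceeds $\eta$. The first fact above gives (b).
\end{proof}
We take the first admissible pair $(j,l)$ and the dual optimizer of least Euclidean norm, so that $P$ is a Borel function of $Z$. For $Z=Z_i$ this defines $P_i$. Directly from its form,
\begin{equation}\label{grad}
|\nabla P(w)|\le CNe^{mN|w|_1}\qquad(w\in\R^m).
\end{equation}

\begin{lemma}\label{bridge}
Let $\kappa\in[B^{-2},1)$ and let $\xi$ have density
\[
g_\kappa(z)=\frac{\sin\pi\kappa}{2\pi(\cosh\kappa z+\cos\pi\kappa)} .
\]
Then $\E\Lambda(a+\xi)=\Lambda(\kappa a)$ for all $a\in\R$. On any fixed bounded interval $g_\kappa\ge c(1-\kappa)$. Also $\Pp(|\xi|\le\varrho)\ge c\varrho$ for $0<\varrho\le1$.
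\end{lemma}
\begin{proof}
The identity is due to \citet{WL}. The density bound follows from $\sin\pi\kappa\ge2\min(\kappa,1-\kappa)$. The identity gives $\Pp(\xi\ge a)\le2\Lambda(-\kappa a)$, so $\Pp(|\xi|\le C)\ge1/2$. The last assertion follows because $g_\kappa$ is symmetric and unimodal.
\end{proof}
Applying the identity in each coordinate gives $\Phi_{\sigma_0,w}=\E_\xi\Phi_{\sigma,w/\kappa+\xi}$ for $\kappa=\sigma_0/\sigma$. Together with \eqref{rep}, this proves \eqref{noise}.

\subsection*{S.2 Proof of Theorem \ref{t1}}
Members of $\mathcal H$ are nondecreasing, $B$-Lipschitz, and holomorphic and bounded by one on $|\operatorname{Im}v|\le1/B$. Cover $[-B\sqrt s,B\sqrt s]$ by $O(\sqrt s)$ intervals of length $1/B$, and on each round a Taylor polynomial of degree $O(\log n)$. This gives
\[
\log|\mathcal H_n|\le C\sqrt s(\log n)^2\le C\{s\log n+(\log n)^3\}.
\]
Also $\log|\Theta_n|\le Cs\log(np)$.

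By (A.1), $\E(y_{i1}\mid X_{i1})=H_0(X_{i1}^\top\theta_0)$, where $H_0(v)=\E\Lambda(\sigma_0v+w_{i1})$ belongs to $\mathcal H$. The nets approximate this regression function within $C/n$ in $L^2$. The excess squared loss of each candidate is bounded by one and has variance at most four times its mean. Bernstein's inequality and a union bound therefore give, with probability at least $1-1/n$,
\[
\E_X\{\widehat H(X^\top\widehat\theta)-H_0(X^\top\theta_0)\}^2\le C\varepsilon_n^2 ,
\]
where $X$ is an independent copy of $X_{i1}$.

Write $\theta_0=a\widehat\theta+a'\theta'$, where $\theta'$ is a unit vector orthogonal to $\widehat\theta$ and $a'\ge0$. By (A.2),
\[
\iint_{[-1/B,1/B]^2}\{\widehat H(v)-H_0(av+a'v')\}^2\,dv\,dv'\le C\varepsilon_n^2 .
\]
Conditions (A.4) and (A.5) give $H_0'\ge c$ on $[-2,2]$. Integrating first over $v'$ shows that $a'\le C\varepsilon_n$, and hence $|a|\ge1/2$. If $a\le-1/2$, the expression in braces increases in $v$ at rate at least $c/2$. The integral is then bounded below by a constant, which is impossible for large $n$. Thus $a>0$ and $|\widehat\theta-\theta_0|\le\sqrt2a'\le C_0\varepsilon_n$. The selection statement follows from $|\theta_{0k}|\ge|\beta_k|/B$. \qed

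\subsection*{S.3 Proof of Theorem \ref{t2}}
When treating a block, we condition on the earlier blocks.

\begin{lemma}\label{U}
With probability at least $1-2/n$ over $I_1$ and $I_2$, the following hold for all $\sigma,D,R$ and all $i\in I_3\cup I_4$:
\[
|U_i|\le C^D\|R\|(\log n)^C,\qquad
\Big|\E(U_i\mid t_i,Z_i,u_i)-\int\Phi_{\sigma_0,w_i}d\nu\Big|\le C^D\|R\|\,\varepsilon_n(\log n)^C .
\]
Here $R$ may depend on $(t_i,Z_i)$.
\end{lemma}
\begin{proof}
Work on the event of Theorem \ref{t1}. The Legendre basis shows that $\sup_{\mathcal Q}|\phi|\le(\log n)^C$. By (A.2), $\Gamma=\E\widehat\Gamma\succeq I/B$. Hoeffding's inequality, applied to each entry, gives $\|\widehat\Gamma-\Gamma\|_{\rm op}\le(\log n)^C/\sqrt n$ with probability at least $1-1/n$. Hence $|\Psi(v,v')|\le(\log n)^C$ for $v\in\mathcal Q$.

Uniformly in $w$, the function $\Phi_{\sigma_0,w}$ is within $C/n$ on $\mathcal Q$ of a polynomial $\phi^\top z$ with $|z|\le C$. Indeed, each factor is bounded by one on the Bernstein ellipse of parameter $1+\sqrt2$. For this polynomial,
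\[
\E\{\Psi(v,\widehat v_i)\phi(\widehat v_i)^\top z\}=\phi(v)^\top\widehat\Gamma^{-1}\Gamma z=\phi(v)^\top z+O\{(\log n)^C/\sqrt n\}.
\]
By (A.2) we also have $\E|\Phi_{\sigma_0,w}(X_i\theta_0)-\Phi_{\sigma_0,w}(\widehat v_i)|\le C\varepsilon_n$. Consequently
\[
\sup_{v\in\mathcal Q,\,w}\big|\E\{\Psi(v,\widehat v_i)\Phi_{\sigma_0,w}(X_i\theta_0)\}-\Phi_{\sigma_0,w}(v)\big|\le\varepsilon_n(\log n)^C .
\]
The mean of $\prod_jy_{ij}$ given $(X_i,t_i,Z_i,u_i)$ is $\Phi_{\sigma_0,w_i}(X_i\theta_0)$. Now use (A.1), integrate against $\nu$, and apply Lemma \ref{pf}.
\end{proof}
Since $\Phi$ is Lipschitz in $\sigma$ on $\mathcal Q$, \eqref{rep} also gives
\begin{equation}\label{near}
\Big|\int\Phi_{\sigma_0,w}\,d\nu-(\varpi_{\sigma,D}R)(w)\Big|\le C^D\|R\|\,|\sigma-\sigma_0| .
\end{equation}

\begin{lemma}\label{center}
If $c_2$ is small enough, the following hold with probability at least $1-C/n$ over $I_1,I_2,I_3$. The retained cells have total probability at least $1/2$. For every $\sigma\in\mathcal G$ with $|\sigma-\sigma_0|\le n^{-\alpha}$, every new subject $i$ in a retained cell satisfies $\dist(w_i,W_i)\le n^{-\alpha_2}$.
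\end{lemma}
\begin{proof}
There are at most $n^{\alpha/4}$ cells. By Hoeffding's inequality we may assume that all cell frequencies are within $C\sqrt{\log n/n}$ of their means. Then each retained cell has probability at least $n^{-\alpha/2}/2$, and the other cells have total probability at most $2n^{-\alpha/4}$.

Fix a retained cell $\mathcal C$ and $\sigma$ as in the statement. Let $(t,\Pi,w)$ belong to a generic subject, and write $\varpi=\varpi_{\sigma,2K+J}$. Lemma \ref{pf} gives $h\le\varpi\le e^{3mK}$. By (A.4) and (A.5),
\[
A:=\E(\varpi h^K\mid\mathcal C)\ge\E(h^{K+1}\mid\mathcal C)\ge c_1^K .
\]
Define the weighted expectation $\E^*F=\E(\varpi h^KF\mid\mathcal C)/A$.

The functions $R=h^K$ and $R=h^K\ell_j$ have $\|R\|\le C^K$. Apply Lemma \ref{U}, \eqref{near} and Hoeffding's inequality, with a union bound over cells, coordinates and $\mathcal G$. Outside an event of probability $1/n$, each sum in $\widehat c_j$, divided by $n'$, equals
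\[
\E(1_{\mathcal C}\varpi R)+O(C^Kn^{-\alpha}).
\]
This $C$ does not depend on $c_2$. Choose $c_2$ so that $(C/c_1)^K\le n^{\alpha/4}$. Dividing by $\Pp(\mathcal C)A$ and using $|\ell_j|\le1+\log J$, we obtain
\[
\widehat c_j=\E^*\ell_j+O(n^{-\alpha/4}\log n).
\]

Put $z=\min(x_j,1-x_j)$. The series for $w_j=\log x_j-\log(1-x_j)$ gives $|w_j-\ell_j|\le e^{-Jz}/z$. Hence
\[
h^K|w_j-\ell_j|\le z^{K-1}e^{-J_0Kz}\le J_0^{1-K},\qquad
\E^*|w_j-\ell_j|\le\frac{e^{3mK}J_0^{1-K}}{c_1^K}\le J_0e^{-K}.
\]
It follows that $\E^*|w|\le C\log n$ and $|\widehat c-\E^*w|\le C(n^{-c_2}+n^{-\alpha/4}\log n)$.

Let subject $i$ also lie in $\mathcal C$. Since $\Pi\{w-f(t)\}=0$,
\[
|\Pi_i\{w-f(t_i)\}|\le\|\Pi_i-\Pi\|_{\rm op}|w-f(t)|+|f(t)-f(t_i)|\le Cn^{-r\alpha_1}(1+|w|).
\]
Applying $\E^*$ and the preceding bounds gives $|\Pi_i\{\widehat c-f(t_i)\}|\le n^{-\alpha_2}$. In particular $a_i=\Pi_i\widehat c$, and the left side of this inequality is $\dist(w_i,W_i)$.
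\end{proof}

\begin{lemma}\label{T}
The function $R_i$ in \eqref{Ri} has degree $12qmN$, and $\|R_i\|\le e^{CN}$. If $C_1$ is large enough, $T_i=\varpi_{\sigma,12qmN}R_i\ge0$ has the following properties, where $\xi$ has independent coordinates with density $g_\kappa$ and $\delta=1-\kappa$.
\begin{itemize}
\item[(a)] If $\dist(w,W_i)\le\Delta\le1$, then $T_i(w)\le e^{CN}(n^{-1}+\Delta)^{2q}$.
\item[(b)] If $w\in\mathcal B$ and $\dist(w,W_i)\le\varrho$, then $\E_\xi T_i(w+\xi)\ge\delta e^{-CN}$.
\item[(c)] For every $w\in\mathcal B$, $\E_\xi T_i(w+\xi)\ge\delta^me^{-CN}$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $K_1=6qmN$. The list $\mathcal N_i$ has at most $e^{CN}$ points, all of norm at most $C$. Each $P_i(w-a)^{2q}$ is a combination of terms $e^{k^\top w}$ with $|k|_\infty\le K_1$, and its absolute coefficients sum to at most $e^{CN}$. The first assertions follow from
\[
h^{K_1}e^{k^\top w}=\prod_jx_j^{K_1+k_j}(1-x_j)^{K_1-k_j}.
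\]

For (a), let $w'$ be the projection of $w$ onto $W_i$, so that $w'-a\in V_i$ for $a\in\mathcal N_i$. Lemma \ref{aux}(a) and \eqref{grad} give
\[
|P_i(w-a)|\le(n^{-1}+\Delta)e^{CN+3mN|w|_1}.
\]
Raise this to the power $2q$, and use $h^{K_1}\le e^{-K_1|w|_1}$ and $\varpi\le e^{CN}$.

For (b), some $a\in\mathcal N_i$ has $|w-a|\le2\varrho$. Take $j,\tau$ from Lemma \ref{aux}(b), and let $\mathcal D=\tau e_j+[-\varrho,\varrho]^m$. By \eqref{grad}, a sufficiently large $C_1$ ensures $|P_i(w+z-a)|\ge|P_i(\tau e_j)|/2$ for $z\in\mathcal D$. Since $\varpi h^{K_1}\ge e^{-CN}$ on bounded sets,
\begin{equation}\label{box}
T_i(w+z)\ge e^{-CN}\qquad(z\in\mathcal D).
\end{equation}
Lemma \ref{bridge} gives $\Pp(\xi\in\mathcal D)\ge c\delta\varrho\,(c\varrho)^{m-1}$, which proves (b).

For (c), apply \eqref{box} at the point $a_i\in W_i\cap\mathcal B$. The cube $a_i-w+\mathcal D$ lies in a fixed bounded set, so $\xi$ falls in it with probability at least $(c\delta\varrho)^m$.
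\end{proof}

We now prove the theorem. Work on the events of Lemmas \ref{U} and \ref{center}. For a new subject $i$, let $\nu_i=\nu_{\sigma,12qmN,R_i}$ and
\[
\overline S(\sigma)=\E\Big[1\{i\text{ is in a retained cell}\}\int\Phi_{\sigma_0,w_i}\,d\nu_i\Big].
\]
Lemma \ref{U} and Hoeffding's inequality give, with probability at least $1-1/n$,
\[
\max_{\sigma\in\mathcal G}|S(\sigma)-\overline S(\sigma)|\le\varepsilon_ne^{CN}.
\]
Take $\sigma_*\in\mathcal G$ within $1/n$ of $\sigma_0$. By \eqref{near}, Lemma \ref{center}, Lemma \ref{T}(a) and $q\alpha_2\ge1$, we have $|\overline S(\sigma_*)|\le e^{CN}/n$. Choose $C_2$ so that each of these two bounds is at most $\lambda_n/2$. Then
\[
\widehat\sigma\ge\sigma_0-1/n,\qquad \overline S(\widehat\sigma)\le2\lambda_n .
\]

Suppose that $\widehat\sigma>\sigma_0$, and put $\kappa=\sigma_0/\widehat\sigma$ and $\delta=1-\kappa$. With probability at least $1/(2B)$, a new subject lies in a retained cell and has $|w_i|_\infty\le2B$. For such a subject $w_i/\kappa\in\mathcal B$. By \eqref{noise}, the nonnegativity of $T_i$ and Lemma \ref{T}(c),
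\[
\delta^m\le e^{CN}\lambda_n\le n^{-\gamma/3+o(1)}.
\]
Hence $\widehat\sigma-\sigma_0\le B\delta\le n^{-\alpha}$, so Lemma \ref{center} applies at $\widehat\sigma$. For the same subjects it gives
\[
\dist(w_i/\kappa,W_i)\le n^{-\alpha_2}+Cn^{-\alpha}\le\varrho .
\]
We may therefore use Lemma \ref{T}(b) in place of (c), and conclude that $\delta\le e^{CN}\lambda_n$.

Together with Theorem \ref{t1}, this gives $|\widehat\beta-\beta|\le\varepsilon_ne^{CN}$ with probability at least $1-C/n$. The error never exceeds $2B$, and $\varepsilon_n\le(\log n)^C\sqrt{s\log p/n}$. The theorem follows. \qed

\subsection*{S.4 Proof of Theorem \ref{t3}}
In this subsection $N$ and $L$ are free parameters, and $k$ ranges over $\{0,1,\dots\}^m$ unless stated otherwise. Rescaling $Z$ does not change $V$, so assume $\max_j|Z_j|\le1$. For $u=(u_0,b)$ write $w_j=u_0+Z_j^\top b$. Then
\[
k^\top w=|k|_1u_0+\omega_k^\top b,\qquad \omega_k=\sum_{j=1}^mk_jZ_j .
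\]

\begin{lemma}\label{mom}
Suppose $\eta_Z(N)>0$ and $L\ge N+N/\eta_Z(N)$. Let real numbers $a_k$ with $|a_k|\le A$ be given for $|k|_1\le N$. There is a finitely supported signed measure $\mu$ on $\R^{1+d}$ with $\|\mu\|\le Ae^{CL}$, supported where $\max_jw_j\le-2$ and $|u|\le CL$, such that
\[
\int e^{k^\top w}d\mu=a_k\quad(|k|_1\le N),\qquad
\sum_{|k|_1>N}e^{|k|_1}\Big|\int e^{k^\top w}d\mu\Big|\le Ae^{-L}.
\]
\end{lemma}
\begin{proof}
\emph{The slopes.} Fix $0\le l\le N$. For $|k|_1=l$, let $z_k\in[1/e,e]^d$ be the coordinatewise exponential of $\omega_k/N$. These points are $c/L$-separated in the maximum norm.

For odd $D$, let $\mathsf T_D$ be the Chebyshev polynomial and put $\psi(z)=\mathsf T_D(z)/\{z\mathsf T_D'(0)\}$. This polynomial satisfies $\psi(0)=1$ and $|\psi(z)|\le\min\{1,1/(D|z|)\}$ on $[-1,1]$. Define
\[
\pi_k(z)=\prod_{a=1}^d\psi\big((z_a-z_{k,a})/3\big)^{d+1}.
\]
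Around any $z_{k'}$, the $a$th shell of width $c/L$ contains at most $Ca^{d-1}$ of the points. Thus
\[
\sum_{k\ne k'}|\pi_k(z_{k'})|\le C(L/D)^{d+1}\sum_{a\ge1}a^{-2}\le1/2
\]
for a suitable odd $D\le CL$. By diagonal dominance, some combination of the $\pi_k$, with coefficients at most $2A$ in absolute value, takes the value $a_k$ at every $z_k$.

This combination has degree at most $CL$, and its absolute monomial coefficients sum to at most $Ae^{CL}$. The monomial with exponent vector $\iota$ takes the value $\exp(\omega_k^\top\iota/N)$ at $z_k$. Placing its coefficient at $b=\iota/N$ gives a signed measure $\mu_l$ on $\{|b|\le CL/N\}$ with
\[
\|\mu_l\|\le Ae^{CL},\qquad\int e^{\omega_k^\top b}d\mu_l=a_k\quad(|k|_1=l).
\]

\emph{The intercept.} Put $x_*=e^{-C_3L/N}$. Lagrange's formula expresses the $l$th coefficient of a polynomial of degree $2N$ through its values at $x_*a/(2N+1)$, $a=1,\dots,2N+1$. This gives a signed measure $\chi_l$ on the logarithms of these nodes with
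\[
\|\chi_l\|\le C^Nx_*^{-l},\qquad\int e^{l'u_0}d\chi_l=1\{l'=l\}\quad(0\le l'\le2N).
\]
Set $\mu=\sum_{l=0}^N\chi_l\otimes\mu_l$. Its $k$th moment is $a_k$ for $|k|_1\le N$ and zero for $N<|k|_1\le2N$. For $|k|_1>2N$,
\[
\Big|\int e^{k^\top w}d\mu\Big|\le Ae^{CL}x_*^{|k|_1-N}e^{C|k|_1L/N}\le A\exp\{(C'-C_3/2)|k|_1L/N\},
\]
where $C'$ does not depend on $C_3$. Take $C_3\ge2(C'+m+3)$. At most $e^{ml}$ indices have $|k|_1=l$, so the tail sum is at most $A\sum_{l>2N}e^{-2lL/N}\le Ae^{-L}$. On the support, $w_j\le(C-C_3)L/N\le-2$ after increasing $C_3$ if necessary. The bounds on $|u|$ and $\|\mu\|$ follow from $x_*^{-N}=e^{C_3L}$.
\end{proof}

\emph{Matching the response probabilities.} For a nonempty $\mathcal J\subset\{1,\dots,m\}$ and a signed measure $G$, put
\[
F_{\mathcal J}^{\sigma,G}(v)=\int\prod_{j\in\mathcal J}\Lambda(\sigma v_j+w_j)\,dG,\qquad v\in[-1,1]^m .
\]
For $0<\delta\le1/4$ let $D_{\mathcal J}=(F_{\mathcal J}^{1+\delta,G_*}-F_{\mathcal J}^{1,G_*})/\delta$. This function is holomorphic and bounded by $\sum_{j\in\mathcal J}|v_j|$ where all $|\operatorname{Im}v_j|\le1$. In the variables $z_j=e^{v_j}$, the function $D_{\mathcal J}/\prod_{j\in\mathcal J}z_j$ is therefore holomorphic and bounded on a fixed neighborhood of $[1/e,e]^{\mathcal J}$. Truncate its Chebyshev expansion at degree $\lfloor N/m\rfloor-1$ in each variable. For $N\ge m$ this gives
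\[
D_{\mathcal J}(v)=\sum_{\operatorname{supp}k=\mathcal J,\ |k|_1\le N}(-1)^{|k|_1-|\mathcal J|}a_ke^{k^\top v}+O(e^{-c_0N}),\qquad|a_k|\le e^{C_4N},
\]
with $c_0\in(0,1]$, uniformly in $v$, $\delta$ and $G_*$. Different sets $\mathcal J$ involve disjoint sets of indices, so these expansions define a single array $(a_k)$. Put $a_0=0$, and apply Lemma \ref{mom} with $A=e^{C_4N}$ and any
\begin{equation}\label{LN}
L\ge(C_4+1)\{N+N/\eta_Z(N)\}.
\end{equation}
On the support of $\mu$ we have $v_j+w_j\le-1$, so the series $\Lambda(z)=\sum_{a\ge1}(-1)^{a-1}e^{az}$ can be integrated term by term. Hence $F_{\mathcal J}^{1,\mu}=D_{\mathcal J}+O(e^{-c_0N})$ for every $\mathcal J$.

The measure $\mu=\mu^+-\mu^-$ has total mass zero. Put $\epsilon=\delta\|\mu\|/2$. If $\epsilon\le1/2$, then
\[
G=(1-\epsilon)G_*+\delta\mu^-,\qquad G'=(1-\epsilon)G_*+\delta\mu^+
\]
are probability laws that satisfy (A.5) and lie within $\epsilon$ of $G_*$. Moreover
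\[
F_{\mathcal J}^{1+\delta,G}-F_{\mathcal J}^{1,G'}
=\delta\{(1-\epsilon)D_{\mathcal J}-F_{\mathcal J}^{1,\mu}\}+\delta\{F_{\mathcal J}^{1+\delta,\mu^-}-F_{\mathcal J}^{1,\mu^-}\}
=O\{\delta(e^{-c_0N}+\epsilon)\}.
\]
By inclusion--exclusion, the same bound holds for the conditional probability of every response pattern. These probabilities are bounded below by a constant, by (A.5). Bounding each subject's Kullback--Leibler divergence by its $\chi^2$ divergence, we obtain for the whole sample
\begin{equation}\label{KL}
\mathrm{KL}\le Cn\delta^2(e^{-2c_0N}+\epsilon^2).
\end{equation}

Suppose that $N\to\infty$ and that \eqref{LN} holds with $L=c\log n$, where $c$ is so small that $e^L$ and $\|\mu\|$ are at most $n^{1/8}$. For any $\delta\le n^{-1/2}e^{c_0N/2}$ we then have $\epsilon\le n^{-1/4}$, and \eqref{KL} tends to zero. By Pinsker's inequality, such a sequence $\delta$ is undetectable. It remains to choose $N$.

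\emph{Part (i).} For a badly approximable design we can take $N\asymp(\log n)^{d/M}$. For existence we use a classical result \citep[see][]{Sc}: there are a real $d\times(M-d)$ matrix $\Xi$ and $c>0$ such that $|k+\Xi k'|\ge c|k'|^{-(M-d)/d}$ for all $k\in\mathbb Z^d$ and all nonzero $k'\in\mathbb Z^{M-d}$. Take $Z_1,\dots,Z_d$ to be the coordinate vectors, $Z_{d+1},\dots,Z_M$ the columns of $\Xi$, and $Z_m=0$.

\emph{Part (ii).} Let $k\ne0$ be an integer vector with sum zero. Within a bounded set of designs, those satisfying
\[
\Big|\sum_jk_jZ_j\Big|\le|k|^{1-M/d}(\log2|k|)^{-2/d}
\]
have measure $O\{|k|^{-M}(\log2|k|)^{-2}\}$. This is summable over a lattice of rank $M$, and exact relations hold only on a null set. By the Borel--Cantelli lemma, $\eta_Z(N)\ge c(Z)N^{1-M/d}(\log2N)^{-2/d}$ for almost every $Z$. We can therefore take $N\asymp(\log n)^{d/M}(\log\log n)^{-2/M}$.

\emph{Part (iii).} For a fixed design, let $N\to\infty$ slowly enough. For a random design, first fix $N$. Choose a fixed $L$ such that \eqref{LN} holds for the rescaled $Z_i$ with probability at least $1-e^{-2c_0N}$. On this event use the construction above, which is measurable in $Z_i$. Elsewhere take $G=G'=G_*$, for which the response probabilities differ by $O(\delta)$. Then \eqref{KL} still holds, with $\epsilon$ replaced by a uniform bound that tends to zero. For $\delta=n^{-1/2}e^{c_0N/2}$ we get $\limsup_n\mathrm{KL}\le Ce^{-c_0N}$. A diagonal choice of $N\to\infty$ completes the proof. \qed

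\subsection*{S.5 Proof of Theorem \ref{t4}}
Part (i) follows from Theorems \ref{t2} and \ref{t3}(i), with $G_*$ the point mass at zero.

For (ii), take uniform covariates, $f=0$, and a design with $V=\R^m$. Compare the model with $\beta=e_1$ and $w_i=0$ to the model with $\beta=2e_1$ in which the coordinates of $w_i$ are independent with density $g_{1/2}$. Both belong to $\mathcal P_n$ if $B_0(m)$ is large enough. By Lemma \ref{bridge} they give the same law to the data. Their coefficient vectors are at distance one, so $\mathcal R_n\ge1/2$. \qed

\end{document}
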